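# Convex Sampling in Zeroth-Order Stochastic Optimization: Optimal Hessian-Dependent Rates for Any Number of Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

For strongly convex functions with a Lipschitz Hessian, the optimal Hessian-dependent simple regret is attained by sampling on a union of spheres, while the usual estimator on a single ellipsoid can lose a power of the dimension $d$. We ask how many convex bodies are needed. For every Hessian and every $m$, we determine up to universal constants the best regret of algorithms that draw all but a vanishing fraction of their queries from $m$ convex bodies or log-concave laws. The bodies may be chosen adaptively, and the data may be processed in any way. Ellipsoids are always optimal. For fixed $m$ the worst-case loss is of order $d^{1/(3m)}$, and polynomial spectra need $1$, $\log^* d$, $\log\log d$ or $\log d$ bodies, depending on the exponent. We also determine the optimal regret when the bodies may be resized between queries. The worst-case loss then drops to $1+(\log d/m)^{1/3}$, and one ellipsoid is optimal for every polynomial spectrum except the linear one. The polynomial cost of convex sampling therefore comes from using a single scale.

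## 1 Introduction

In stochastic zeroth-order optimization, an algorithm minimizes an unknown function from $T$ noisy values. Most methods estimate gradients by evaluating the function at random points of a ball, a sphere, an ellipsoid or a Gaussian cloud. For strongly convex functions whose Hessian is Lipschitz in Frobenius norm, one ellipsoid attains the minimax simple regret $dT^{-2/3}$ [Yu et al., 2024].

The situation changes when regret is measured as a function of the Hessian $H$ at the minimizer. Hong, Lee and Yu [2026] found the optimal rate for each $H$. Their Spectrally Grouped Estimator (SGE) attains it with one sphere for each dyadic group of eigenvalues, and they show that the standard spherical and ellipsoidal estimators fall short. They remark, without giving a rate, that any single convex body is suboptimal, and they leave schemes with several bodies aside.

This leads to our question: **what is the best regret achievable with $m$ convex bodies?** Analyzing particular estimators cannot settle it. A skewed body might do better than an ellipsoid, a regression might remove the bias, and later bodies might be adapted to earlier data.

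The answer depends on whether a rescaled body counts as a new one. We speak of $m$ *bodies* if it does, and of $m$ *shapes* if rescaling is free. Table 1 shows the difference.

**Table 1:** Orders of magnitude for eigenvalues $\lambda_i=i^\alpha$. Regrets are divided by $\rho^{2/3}T^{-2/3}$, where $\rho$ is the Lipschitz constant of the Hessian. The first row and the upper bounds in the second follow from Hong et al. [2026]. The last two rows give the number needed to match the first row up to a constant.

| | $0<\alpha<1$ | $\alpha=1$ | $1<\alpha<\frac32$ | $\alpha=\frac32$ | $\alpha>\frac32$ |
|---|---|---|---|---|---|
| Unrestricted regret | $d^{1-\alpha}$ | $\log^{5/3}d$ | $1$ | $1$ | $1$ |
| Best regret, one body | $d^{1-2\alpha/3}$ | $d^{1/3}$ | $d^{1-2\alpha/3}$ | $\log d$ | $1$ |
| Best regret, one shape | $d^{1-\alpha}$ | $\log^2 d$ | $1$ | $1$ | $1$ |
| Bodies needed | $\log\log d$ | $\log d$ | $\log\log d$ | $\log^* d$ | $1$ |
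| Shapes needed | $1$ | $\log d$ | $1$ | $1$ | $1$ |

**Summary of technical contributions.** **(i)** We find the optimal rate with $m$ bodies. It runs from the ellipsoidal rate at $m=1$ to the SGE rate at $m\asymp\log d$. **(ii)** We give an estimator that reads each spectral group at a different radius of the same ellipsoid, and we prove it optimal for every number of shapes. **(iii)** We develop a lower-bound method for restricted sampling. It hides parts of the gradient inside nested $\ell_4$ balls, uses the slicing theorem to limit what one log-concave law can see, and handles adaptively chosen bodies through a van Trees inequality whose seminorm shrinks during the run.

> **Informal Theorem (Main Result).** Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $H$, and let $c_k=2^k/\lambda_{2^k}$. Asymptotically and up to universal constants, the optimal simple regret is $\rho^{2/3}T^{-2/3}$ times
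> $$\min_{\mathcal P}\Big[\sum_{B\in\mathcal P}\Big(\lambda_{\min B}^{-1/3}\sum_{i\in B}\lambda_i^{-2/3}\Big)^{3/5}\Big]^{5/3}\quad\text{with $m$ bodies},$$
> $$\Big(\sum_k c_k^{3/5}\Big)^{5/3}+m^{-1/3}\Big(\sum_k c_k^{1/2}\Big)^2\quad\text{with $m$ shapes}.$$
> Here $\mathcal P$ ranges over partitions of $\{1,\dots,d\}$ into at most $m$ intervals. Ellipsoids achieve both rates without knowledge of $H$.

**Related works.** **(i) Minimax rates.** The dependence on $T$ under higher-order smoothness goes back to Polyak and Tsybakov [1990]. The dependence on $d$ was sharpened by Akhavan et al. [2024] and determined, for various smoothness classes, by Yu et al. [2024], Zhang et al. [2026] and Loginov et al. [2026]. These lower bounds place no restriction on sampling. Our hard instances build on the idea, used by Zhang et al., of cutting off a linear perturbation outside a ball.

**(ii) Instance-dependent rates.** Yu et al. [2023] treated quadratic objectives. The closest work is Hong et al. [2026]. We take from it the function classes, the two-stage Newton framework, the ellipsoidal bias bound, the $3/5$-power allocation, and the idea of making spectral groups compete for samples in a lower bound.

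**(iii) Sampling geometries.** Random radii are a classical way to cancel higher-order bias [Polyak and Tsybakov, 1990; Bach and Perchet, 2016]. Here the radii serve different eigenspaces. Our small-ball lemma is a variant of the estimates of Paouris [2012], whose link with slicing is known [Dafnis and Paouris, 2010; Bizeul, 2025].

**Notations.** We write $|\cdot|$ for the Euclidean norm, $|x|_A^2=x^\top Ax$, and $[d]=\{1,\dots,d\}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ involve only universal constants unless stated otherwise. In $O(\cdot)$ and $o(\cdot)$ statements about $T\to\infty$, all other parameters are fixed. The iterated logarithm is $\log^*$.

## 2 Problem Formulation

An algorithm adaptively queries $x_1,\dots,x_T\in\mathbb R^d$, observes $y_t=f(x_t)+w_t$, and returns a point $\hat x$. Given the past, each $w_t$ has mean zero, has variance at most one, and is sub-Gaussian with a fixed constant. The parameters $\rho,M,R$ below are known.

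**Assumption 2.1 (Lipschitz Hessian).** $\|\nabla^2f(x)-\nabla^2f(x')\|_{\rm F}\le\rho|x-x'|$ for all $x,x'$.

**Assumption 2.2 (Strong convexity).** $\nabla^2f(x)\succeq MI$ for all $x$.

**Assumption 2.3 (Bounded minimizer).** The minimizer satisfies $|x^\star|\le R$.

Let $\mathcal F_H$ be the set of such functions with $\nabla^2f(x^\star)=H$. For an algorithm $\mathcal A$, put
$$\mathcal R_{\mathcal A}(T;H)=\sup_{f\in\mathcal F_H}\mathbb E[f(\hat x)-f(x^\star)].$$

**Definition 2.4.** A *convex law* is either of the following:

- a log-concave probability measure, possibly supported on an affine subspace;
- the cone measure of a convex body $K$, of any dimension, with the origin in its relative interior. This is the law of $X/\|X\|_K$ for $X$ uniform in $K$.

A *body* is a pair $(\xi,\mu)$ of a center $\xi\in\mathbb R^d$ and a convex law $\mu$.

This covers uniform sampling from any convex body, as well as Gaussian, spherical, ellipsoidal and $\ell_1$-sphere sampling.

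**Definition 2.5.** An *$m$-shape algorithm* opens at most $m$ bodies during its run, choosing them and their opening times from the past. All but $o(T)$ of its queries are made as follows. It selects an open body $(\xi,\mu)$ and a radius $s>0$, then draws a fresh $Z\sim\mu$, and queries $\xi+sZ$ or both of $\xi\pm sZ$. It may displace each such query by any vector of length $o(T^{-1/6})$. Both $o(\cdot)$ bounds are deterministic. An *$m$-body algorithm* is an $m$-shape algorithm that always takes $s=1$.

The remaining $o(T)$ *free* queries and the output are unrestricted. Free queries allow a warm start and a Hessian estimate. Displacements allow the center to follow a converging iterate.

## 3 Main Results

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $H$. For integers $0\le k\le\log_2d$, put
$$c_k=\frac{2^k}{\lambda_{2^k}},\qquad \Gamma_*=\sum_kc_k^{3/5},\qquad W=\sum_kc_k^{1/2}.$$
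For an interval $B\subseteq[d]$, put $E(B)=\lambda_{\min B}^{-1/3}\sum_{i\in B}\lambda_i^{-2/3}$. Define
$$\Phi_*=\Gamma_*^{5/3},\qquad \Psi_m=\Phi_*+m^{-1/3}W^2,\qquad \Phi_m=\min_{\mathcal P}\Big(\sum_{B\in\mathcal P}E(B)^{3/5}\Big)^{5/3},$$
where $\mathcal P$ ranges over partitions of $[d]$ into at most $m$ intervals. The quantity $\Phi_*$ is equivalent to the SGE rate (Appendix E).

**Theorem 3.1 (Achievability).** *For each $m$ there are an $m$-shape algorithm $\mathcal A$ and an $m$-body algorithm $\mathcal A'$, which use only ellipsoids and do not depend on $H$, such that for all $H\succeq MI$,*
$$\limsup_{T\to\infty}T^{2/3}\mathcal R_{\mathcal A}(T;H)\lesssim\rho^{2/3}\Psi_m,\qquad \limsup_{T\to\infty}T^{2/3}\mathcal R_{\mathcal A'}(T;H)\lesssim\rho^{2/3}\Phi_m.$$

In the two converses, the noise is i.i.d. standard Gaussian, $\lambda_1>M$, and the algorithm may know $H$.

**Theorem 3.2 (Optimality for shapes).** *Every $m$-shape algorithm satisfies*
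$$\liminf_{T\to\infty}T^{2/3}\mathcal R_{\mathcal A}(T;H)\gtrsim\rho^{2/3}\Psi_m.$$

**Theorem 3.3 (Optimality for bodies).** *Every $m$-body algorithm satisfies*
$$\liminf_{T\to\infty}T^{2/3}\mathcal R_{\mathcal A}(T;H)\gtrsim\rho^{2/3}\Phi_m.$$

None of these constants depends on $m$, $d$ or $H$. Evaluating the formulas gives the following, proved in Appendix E.

**Corollary 3.4 (The cost of convex sampling).**

1. *We have $\sup_H\Psi_m/\Phi_*\asymp1+(\log d/m)^{1/3}$.*
2. *We have $\sup_H\Phi_m/\Phi_*\lesssim d^{1/(3m)}$. This is sharp up to a factor depending only on $m$.*
3. *Let $\lambda_i=i^\alpha$ with $0<\alpha<3/2$, and let $q=\alpha/(3-2\alpha)$. Up to factors depending on $\alpha$ and $m$,*
$$\Phi_m\asymp d^{\,(1-2\alpha/3)/(1+q+\dots+q^{m-1})}.$$
4. *Let $\lambda_i=i^\alpha$ with $\alpha>0$, and fix $A$ large enough in terms of $\alpha$. As $d\to\infty$, the least $m$ with $\Phi_m\le A\Phi_*$ and the least $m$ with $\Psi_m\le A\Phi_*$ have the orders in Table 1.*

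## 4 Proof of Main Results

We first prove achievability. Section 4.3 then gives the tools shared by the two converses.

### 4.1 Algorithm Overview

The algorithm finds a rough minimizer with free queries, estimates the gradient there, and takes one Newton step. It uses two standard facts, proved in Appendix A. The second is essentially the analysis in Appendix A.2 of Hong et al. [2026].

**Proposition 4.1 (Warm start).** *With $o(T)$ queries and no knowledge of $H$, one can compute $\bar x$ and $\hat H$ with $|\bar x|\le R$ and $\hat H\succeq MI$ such that, uniformly on $\mathcal F_H$, with probability $1-O(1/T)$,*
$$|\bar x-x^\star|=O(T^{-2/7}),\qquad\|\hat H-H\|_{\rm F}=O(T^{-1/7}).$$

Let $\Sigma\succeq0$ be diagonal of rank $k$. Let $Z=\Sigma^{1/2}U$, where $U$ is uniform on the sphere of radius $\sqrt k$ in the range of $\Sigma$. The *ellipsoidal estimator* observes $y_\pm$ at $\bar x\pm Z$, and sets $\hat g_i$ to the average of $Z_i(y_+-y_-)/(2\Sigma_{ii})$ over $n$ draws.

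**Proposition 4.2 (Ellipsoidal estimator).** *Suppose $|f(\bar x+Z)-f(\bar x-Z)|\le1$ almost surely, and $\Sigma_{ii}>0$ for $i\in J$. Then*
$$\mathbb E\sum_{i\in J}\frac{(\hat g_i-\partial_if(\bar x))^2}{\lambda_i}\le\frac{\rho^2\|\Sigma\|_{\rm F}^2}{4\lambda_{\min J}}+\frac1n\sum_{i\in J}\frac1{\lambda_i\Sigma_{ii}}.\tag{1}$$

Replacing $\Sigma$ by $s^2\Sigma$ and minimizing over $s$ makes the right side at most $C\rho^{2/3}n^{-2/3}e(J,\Sigma)$, where
$$e(J,\Sigma)=\Big(\frac{\|\Sigma\|_{\rm F}^2}{\lambda_{\min J}}\Big)^{1/3}\Big(\sum_{i\in J}\frac1{\lambda_i\Sigma_{ii}}\Big)^{2/3}.$$
A *plan* is a list of pairs $(J,\Sigma)$ whose sets $J$ partition $[d]$.

**Algorithm 1.**

1. Compute $\bar x$ and $\hat H$. From here on, use the eigenbasis and eigenvalues of $\hat H$.
2. Form a plan as in Section 4.2. Divide $T/3$ draws among its pairs in proportion to $e(J,\Sigma)^{3/5}$, rounding up.
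3. For each pair, run the ellipsoidal estimator with $s^2\Sigma$, where $s$ minimizes the right side of (1). Keep only the coordinates in $J$. Together these form $\hat g$.
4. Return the projection of $\bar x-\hat H^{-1}\hat g$, in the norm $|\cdot|_{\hat H}$, onto the Euclidean ball of radius $1/\log T$ about $\bar x$.

### 4.2 Proof of Theorem 3.1

The allocation in Step 2 gives
$$\mathbb E|\hat g-\nabla f(\bar x)|_{\hat H^{-1}}^2\lesssim\rho^{2/3}T^{-2/3}\Big(\sum_{(J,\Sigma)}e(J,\Sigma)^{3/5}\Big)^{5/3},\tag{2}$$
provided the hypothesis of Proposition 4.2 holds.

**The plan for $m$ bodies.** Take a partition attaining $\Phi_m$. For each block $B$, let $J=B$ and $\Sigma_{ii}=\lambda_i^{-1/3}\mathbf 1\{i\in B\}$. Then $e(B,\Sigma)=E(B)$, so the last factor of (2) is $\Phi_m$. Each ellipsoid is used at one radius.

**The plan for $m$ shapes.** Let $G_k=[2^k,2^{k+1})\cap[d]$. Scan the indices $k$ in order and collect them into classes. Close a class $\mathcal K$ as soon as $W_{\mathcal K}=\sum_{k\in\mathcal K}c_k^{1/2}$ reaches $W/m$. There are at most $m$ classes, and each exceeds $W/m$ by at most its last term. Therefore
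$$\sum_{\mathcal K}W_{\mathcal K}^{6/5}\lesssim m^{-1/5}W^{6/5}+\Gamma_*.$$

For each class define a diagonal matrix $\Sigma_{\mathcal K}$. For $k\in\mathcal K$, its entries on $G_k$ equal $a_k2^{-k/2}$, where $a_k^2=c_k^{1/2}/W_{\mathcal K}$. Its other entries vanish. Then $\|\Sigma_{\mathcal K}\|_{\rm F}\le1$.

The plan consists of the pairs $(G_k,\Sigma_{\mathcal K})$ with $k\in\mathcal K$. Thus all groups in a class share one shape, each at its own radius. We have
$$e(G_k,\Sigma_{\mathcal K})^{3/5}\le\big(c_ka_k^{-2/3}\big)^{3/5}=c_k^{1/2}W_{\mathcal K}^{1/5}.$$
These terms sum to $\sum_{\mathcal K}W_{\mathcal K}^{6/5}$, so the last factor of (2) is at most $C\Psi_m$.

**From gradient error to regret.** Condition on the event in Proposition 4.1. All sampling radii are $O(T^{-1/6})$, so Proposition 4.2 applies for large $T$. Also
$$|\hat H(\bar x-x^\star)-\nabla f(\bar x)|=O(T^{-3/7}).$$
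The ball in Step 4 contains $x^\star$, and its radius tends to zero. Taylor's theorem and the nonexpansiveness of projection give, for large $T$,
$$f(\hat x)-f(x^\star)\le|\hat x-x^\star|_{\hat H}^2\le2|\hat g-\nabla f(\bar x)|_{\hat H^{-1}}^2+O(T^{-6/7}).$$
Both $\Phi_m$ and $\Psi_m$ are nonincreasing in the eigenvalues and homogeneous of degree $-1$. Since $\hat H\succeq H/2$, their values at $\hat H$ are at most twice those at $H$. The output lies in a fixed ball, so the failure event contributes $O(1/T)$. ∎

### 4.3 Hard Instances and an Information Bound

Assume that $H$ is diagonal. A *level system* consists of disjoint nonempty sets $I_\ell\subseteq[d]$, weights $\pi_i>0$ on their union, and scales $b_\ell$, such that
$$\sum_{i\in I_\ell}\pi_i\lambda_i\le b_\ell^2,\qquad b_{\ell'}^2\ge\sqrt2\,b_\ell^2\quad\text{for }\ell'>\ell.$$
Write $P_\ell$ for the coordinate projection onto $I_\ell$.

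Fix a smooth, compactly supported $\chi$ with $|\chi'|\le1$ and $\chi(u)=u$ on $[-1,1]$. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,3/4]$ and to $0$ on $[9/10,\infty)$. For $\theta$ supported on $\bigcup_\ell I_\ell$ with $|P_\ell\theta|\le b_\ell$, define
$$F_\theta(z)=\sum_\ell b_\ell^{3/2}\,\chi\Big(\frac{\langle P_\ell\theta,z\rangle}{b_\ell^{3/2}}\Big)\,\psi\Big(\frac{\|z\|_4^4}{b_\ell^2}\Big).\tag{3}$$
Near the origin, $F_\theta(z)=\langle\theta,z\rangle$. The block $P_\ell\theta$ can be observed only where $\|z\|_4^2\le b_\ell$.

**Lemma 4.3.** *The Hessian of $F_\theta$ is $L_0$-Lipschitz in Frobenius norm, for a universal constant $L_0$.*

A *test* $\tau=(p,L)$ consists of weights $0\le p_i\le\pi_i$ and a subspace $L=\bigoplus_\ell L_\ell$ with $L_\ell\subseteq\mathbb R^{I_\ell}$. The weights record the error we aim to certify, and $L$ holds directions conceded to the algorithm. Define a seminorm, a *value* and an *exposure* by
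$$|z|_\tau^2=\min_{z'\in L}\sum_ip_i^2\lambda_i(z_i-z_i')^2,$$
$$\operatorname{val}(\tau)=\sum_ip_i-2\sum_\ell\dim L_\ell\cdot\max_{i\in I_\ell}p_i,$$
$$\mathcal E_\tau(z)=\sum_\ell|P_\ell z|_\tau^2\,\mathbf 1\{\|z\|_4^2\le b_\ell\}.$$
The *meet* of several tests takes the minimum of their weights and the sum of their subspaces. The empty meet is $(\pi,0)$.

**Proposition 4.4 (Information bound).** *Fix a level system and numbers $K\ge1$ and $v>0$. Suppose each body $(\xi,\mu)$ is measurably assigned a test $\tau$, and that:*

- *(a) $\mathbb E_{Z\sim\mu}\,\mathcal E_\tau(\xi\pm sZ)\le K$ for both signs and all $s>0$;*
- *(b) every meet of at most $m$ assigned tests has value at least $v$;*
- *(c) $\sum_\ell\max_{i\in I_\ell}\pi_i\le Kv$.*

*Then every $m$-shape algorithm satisfies*
$$\liminf_{T\to\infty}T^{2/3}\mathcal R_{\mathcal A}(T;H)\ge c(K)\rho^{2/3}v^{5/3},$$
*where $c(K)>0$ depends only on $K$. For $m$-body algorithms, (a) is needed only at $s=1$.*

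Lemma 4.3 and Proposition 4.4 are proved in Appendix B. The tests below are built from probabilities and eigenspaces of moment matrices, so they can be chosen measurably.

Convexity of the bodies enters only through the next lemma, proved in Appendix C.

**Lemma 4.5 (Small balls).** *Let $Z$ have a convex law, let $\xi$ be a vector and $D$ a matrix, and let $r\ge1$ be an integer. Put*
$$\Delta=\min_{\dim L\le r+1}\mathbb E\operatorname{dist}(D(\xi+Z),L)^2,$$
*where $L$ ranges over linear subspaces. Then, for a universal constant $C_0$,*
$$\mathbb P\big(|D(\xi+Z)|\le1\big)\le(C_0/\Delta)^{r/2}.$$
*Moreover, $\mathbb E\|Z\|^4\lesssim(\mathbb E\|Z\|^2)^2$ for every seminorm.*

We apply it through the Cauchy–Schwarz inequality
$$|Dz|^2\le\|D^2\|_{\rm F}\,\|z\|_4^2\qquad\text{for diagonal }D.\tag{4}$$
This is the reason for using $\ell_4$ balls. The hard family is fixed in advance, yet $D$ may be chosen after seeing a body.

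### 4.4 Proof of Theorem 3.2

Let $I_k=\{i:2^{k-1}<i\le2^k\}$ for $0\le k\le\log_2d$. Given numbers $\omega_k>0$, set
$$\pi_i=2^{-k}\omega_k\quad(i\in I_k),\qquad b_k^2=\omega_k\lambda_{2^k},\qquad\beta_k=\omega_k^{5/2}c_k^{-3/2}.$$
This is a level system if $\omega_k$ is proportional to $c_k^{3/5}$ or to $c_k^{1/2}$. The weights on $I_k$ sum to at least $\omega_k/2$, and
$$\pi_i^2\lambda_i\le\beta_k2^{-k/2}/b_k\qquad(i\in I_k).\tag{5}$$

#### 4.4.1 The unrestricted term

Take $\omega_k=c_k^{3/5}$, so that $\beta_k=1$, and assign $(\pi,0)$ to every body. Since $2^{-k/2}|P_kz|^2\le\|z\|_4^2$,
$$\mathcal E_{(\pi,0)}(z)\le\sum_k\frac{\|z\|_4^2}{b_k}\mathbf 1\{\|z\|_4^2\le b_k\}\le\frac1{1-2^{-1/4}}.$$
Proposition 4.4 with $v=\Gamma_*/2$ gives
$$\liminf_{T\to\infty}T^{2/3}\mathcal R_{\mathcal A}(T;H)\gtrsim\rho^{2/3}\Gamma_*^{5/3}.\tag{6}$$
This is the lower bound of Hong et al. [2026], which we need as a base case.

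#### 4.4.2 The shape-dependent term

Now take $\omega_k=c_k^{1/2}(W/m)^{1/5}$. Put $\omega=\sum_k\omega_k$, so that
$$\omega^{5/3}=m^{-1/3}W^2,\qquad\beta_k^{-2}=m\omega_k/\omega.$$
Call $k$ *small* if $2^k<88m$. There are at most $8+\log_2m$ small indices. If they carry more than half of $\omega$, Hölder's inequality gives $W\le2(8+\log_2m)^{1/6}\Gamma_*^{5/6}$. Then $\omega\lesssim\Gamma_*$, and (6) suffices. So assume that they carry at most half.

**The test.** Given a body $(\xi,\mu)$, define
$$N_k=2^{-k/2}\min_{L\subseteq\mathbb R^{I_k},\ \dim L\le10}\mathbb E\operatorname{dist}(P_kZ,L)^2,\qquad N=\Big(\sum_kN_k^2\Big)^{1/2}.$$
Let $L_k$ be the span of a minimizing subspace and $P_k\xi$. Keep level $k$ if it is not small and $\beta_kN_k\le2N$. Set $p_i=\pi_i$ on the kept levels and $p_i=0$ elsewhere.

**Exposure.** If $N=0$, the exposure vanishes almost surely. Otherwise fix $k$, $s$ and a sign, and put
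$$t_k=\frac{s^2N}{b_k},\qquad D^2=\frac1{Nb_k}\sum_jN_j2^{-j/2}P_j.$$
Then $\|D^2\|_{\rm F}\le1/b_k$. If $\dim L\le9$, then $L'=L+\operatorname{span}(D\xi)$ has dimension at most $10$. Hence
$$\mathbb E\operatorname{dist}(D(\xi\pm sZ),L)^2\ge s^2\sum_j\mathbb E\operatorname{dist}(P_jDZ,P_jL')^2\ge\frac{s^2}{Nb_k}\sum_jN_j^2=t_k.$$
By (4) and Lemma 4.5 with $r=8$,
$$\mathbb P(\|\xi\pm sZ\|_4^2\le b_k)\lesssim\min(1,t_k^{-4}).$$
Now apply (5), Cauchy–Schwarz, and the moment comparison in Lemma 4.5. A kept level contributes to the expected exposure at most
$$C\,\frac{\beta_ks^2N_k}{b_k}\min(1,t_k^{-2})\lesssim\min(t_k,1/t_k).$$
Since $t_{k+1}\le2^{-1/4}t_k$, these terms have a universally bounded sum. This proves (a).

**Value.** If $\beta_kN_k>2N$, then $\omega_k/\omega<N_k^2/(4mN^2)$. Apart from the small levels, one body therefore discards levels whose $\omega_k$ sum to at most $\omega/(4m)$. The levels kept by all of $m$ bodies carry at least $\omega/4$.

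Each of those levels contributes at least $2^{-k}\omega_k(|I_k|-22m)\ge\omega_k/4$ to the value of the meet. The other levels contribute zero. So (b) and (c) hold with $v=\omega/16$ and a universal $K$. Proposition 4.4 and (6) complete the proof. ∎

### 4.5 Proof of Theorem 3.3

Since $\Phi_m/\Phi_{m+1}$ can be a power of $d$, this proof must count bodies exactly. We find a price $\nu$ and weights of total about $m\nu+\Phi_m^{3/5}$. We then show that each body removes at most about $\nu$.

#### 4.5.1 Weights from the dual of the partition problem

Rescaling $x$ leaves $\rho^{2/3}\Phi_m$ unchanged, so assume $\lambda_1=1$. Then $\Gamma_*\ge1$. Put
$$S_i=\sum_{j\le i}\lambda_j^{-2/3},\qquad u_i=S_i^{3/5},\qquad\gamma_i=\lambda_i^{-1/5},$$
so that $u_0=0$ and $u_1=1$. Define
$$\Gamma_m=\min\Big\{\sum_{j=1}^n\gamma_{e_{j-1}+1}\,u_{e_j}\ :\ 0=e_0<\dots<e_n=d,\ n\le m\Big\}.$$
Since $E([a,e])^{3/5}\le\gamma_au_e$, we have $\Phi_m\le\Gamma_m^{5/3}$. We prove the theorem with $\Gamma_m^{5/3}$ in place of $\Phi_m$.

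**Lemma 4.6 (Dual weights).** *There are $\nu\in[0,\Gamma_m]$ and a nonincreasing $h:(0,u_d]\to[0,1]$, positive if $\nu>0$, such that:*

- *(i) $h(u)\le2\nu/u$;*
- *(ii) $\nu\mathbf 1\{a=1\}+\int_{u_{a-1}}^th\le\nu+\gamma_at$ for all $a\in[d]$ and $t\in[u_{a-1},u_d]$;*
- *(iii) $\nu+\int_0^{u_d}h\ge m\nu+\Gamma_m-4\Gamma_*$.*

The proof is in Appendix D. By (6), we may assume that $\Gamma_m/\Gamma_*$ exceeds a large universal constant. Then (i) and (iii) force $\nu>0$. Set
$$\pi_i=\nu\mathbf 1\{i=1\}+\int_{u_{i-1}}^{u_i}h.$$
We have $u_i-u_{i-1}\le\lambda_i^{-2/3}S_i^{-2/5}=(\lambda_iu_i)^{-2/3}$. Therefore
$$\pi_i\le\min(1,2\nu)\,(\lambda_iu_i)^{-2/3}\qquad(i\ge2).\tag{7}$$

Let $K_0$ be a large universal constant. Put $b_\ell^2=2(K_0+\nu)4^\ell$ for $\ell\ge0$, and $A_i=\sum_{j\le i}\pi_j\lambda_j$. Place $i$ in $I_\ell$ for the least $\ell$ with $A_i\le b_\ell^2$, and ignore empty levels. This is a level system, and $1\in I_0$.

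Since $A_i\le\nu+\lambda_iu_i$, every $i\in I_\ell$ with $\ell\ge1$ has $\lambda_iu_i\ge b_\ell^2/8$. Hence (7) gives
$$\pi_i\le4\min(1,2\nu)\,b_\ell^{-4/3}\qquad\text{for }i\in I_\ell,\text{ provided }\ell\ge1\text{ or }u_i>b_0^2/4.\tag{8}$$
It also gives
$$\sum_i\pi_i^4\lambda_i^2\le(1+\nu)^4+\int_1^\infty S^{-8/5}\,dS\le b_0^8.\tag{9}$$

#### 4.5.2 The weight removed by one body

**Lemma 4.7.** *For each level $\ell$, with $a=\min I_\ell$, there are weights $0\le p_i^\ell\le\pi_i$, equal to $\pi_i$ for $i<a$, such that*
$$\sum_i(\pi_i-p_i^\ell)\le\nu+\begin{cases}(K_0+\nu)/2,&\ell=0,\\4b_\ell^{-4/3},&\ell\ge1,\end{cases}\tag{10}$$
$$\sum_{i\ge a}(p_i^\ell)^4\lambda_i^2\le144/b_\ell^2.\tag{11}$$
*Moreover, $p_i^0=0$ whenever $u_i\le b_0^2/4$.*

*Proof.* For a threshold $t_*$ chosen below, set
$$p_i^\ell=\int_{u_{i-1}}^{u_i}\min(h(u),3\gamma_a)\,\mathbf 1\{u>t_*\}\,du\qquad(i\ge a).$$
Substitute $u=S^{3/5}$ and apply Hölder's inequality on $[S_{i-1},S_i]$, which has length $\lambda_i^{-2/3}$. This gives
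$$\sum_{i\ge a}(p_i^\ell)^4\lambda_i^2\le\Big(\frac{9\gamma_a}5\Big)^4\int_{t_*^{5/3}}^\infty S^{-8/5}\,dS\le\frac{18\gamma_a^4}{t_*}.\tag{12}$$

For $\ell=0$, take $t_*=b_0^2/4$. Since $h\le1=\gamma_1$, the removed weight is at most $\nu+t_*$, and all claims follow.

Let $\ell\ge1$. If $\int_{u_a}^{u_d}h<\nu$, take $t_*=\infty$. Then (11) is trivial, and (8) gives (10). Otherwise choose $t$ with $\int_{u_a}^th=\nu$, and take $t_*=2t/3$. Property (i) gives $t\ge\sqrt e\,u_a$, so $t_*>u_a$.

Because $h$ is nonincreasing, the removed weight equals
$$\pi_a+\int_{u_a}^{t'}h-3\gamma_a(t'-t_*)$$
for some $t'\in[t_*,u_d]$. If $t'\le t$, this is at most $\pi_a+\nu$. If $t'>t$, then $3(t'-t_*)\ge t'$, and (ii) gives the same bound. Now (8) yields (10).

Finally, (ii) and the choice of $t$ give $\sum_{i=j}^a\pi_i\le\lambda_j^{-1/5}t$ for every $j\le a$. Hence
$$A_a=\int_0^{\lambda_a}\sum_{i\le a:\,\lambda_i>x}\pi_i\,dx\le\int_0^{\lambda_a}x^{-1/5}t\,dx=\frac{5t}{4\gamma_a^4}.$$
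Thus $b_\ell^2<4A_a\le7.5\,t_*/\gamma_a^4$, and (12) gives (11). ∎

#### 4.5.3 Assigning tests and counting bodies

Say that a body $(\xi,\mu)$ *sees* level $\ell$ if
$$\mathbb P(\|\xi\pm Z\|_4^2\le b_\ell)\ge b_\ell^{-6}$$
for at least one sign. By (4) and (9), for any test, an unseen level $j$ contributes at most $b_0^4b_j\cdot b_j^{-6}\le1/b_j$ to the expected exposure. These contributions sum to at most $2$. A body that sees no level is assigned $(\pi,0)$.

**The test and its exposure.** Otherwise, let $\ell$ be the first level that the body sees, and let $a=\min I_\ell$. Define a diagonal matrix by
$$D_{ii}=p_i^\ell\sqrt{\lambda_i/12}\;\mathbf 1\{i\ge a\}.$$
By (4) and (11), $\|z\|_4^2\le b_\ell$ implies $|Dz|\le1$. Apply Lemma 4.5 with $r=\lceil\log b_\ell\rceil$ and a sign for which the level is seen. It gives $(C_0/\Delta)^{r/2}\ge e^{-6r}$, so $\Delta\le C_0e^{12}$.

We may take the minimizing subspace inside the range of $D$. Lift it through $D$ and add $\xi$. This yields a subspace $\Lambda$ of dimension at most $r+2$ with
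$$\mathbb E\operatorname{dist}(D(\xi\pm Z),D\Lambda)^2\le C_0e^{12}.$$
This holds for both signs because $\xi\in\Lambda$.

Assign the body the weights $p^\ell$, with $L_j=P_j\Lambda$ for $j\ge\ell$ and $L_j=0$ for $j<\ell$. Then
$$\sum_{j\ge\ell}|P_jz|_\tau^2\le12\operatorname{dist}(Dz,D\Lambda)^2.$$
All earlier levels are unseen. So (a) holds at $s=1$ with a universal $K$.

**Value.** By (8), the subspace penalty of this test is
$$2\sum_j\dim L_j\cdot\max_{i\in I_j}p_i^\ell\le16\min(1,\nu)(\log b_\ell+3)\sum_{j\ge\ell}b_j^{-4/3}\le\frac{\min(1,\nu)}{b_\ell},\tag{13}$$
once $K_0$ is large enough. The penalty of a meet is at most the sum of the individual penalties.

Consider at most $m$ bodies. Those with the same first seen level $\ell$ share the weights $p^\ell$, so the loss (10) is paid once for that level. Charge it to one of them, whose penalty is at most $1/b_\ell$. Each of the others costs only its penalty, which is at most $\nu$ by (13). Using (iii) and $\nu\le\Gamma_m$, the meet has value at least
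$$(m\nu+\Gamma_m-4\Gamma_*)-m\nu-\frac{K_0+\nu}2-\sum_{\ell\ge0}\big(4b_\ell^{-4/3}+b_\ell^{-1}\big)\ge\frac{\Gamma_m}2-C\Gamma_*\ge\frac{\Gamma_m}4.$$
So (b) holds with $v=\Gamma_m/4$. By (7) and (8), $\sum_\ell\max_{I_\ell}\pi_i\le\nu+C\lesssim v$, which is (c). Proposition 4.4 completes the proof. ∎

## 5 Conclusion and Future Work

We determined the optimal Hessian-dependent regret for any number of convex bodies, with and without rescaling. In both models, arbitrary convex bodies, adaptivity and better estimators improve on the ellipsoidal schemes by at most a constant factor. A single fixed body can lose a factor $d^{1/3}$, while a single rescalable ellipsoid loses at most a factor of order $(\log d)^{1/3}$.

The results are asymptotic in $T$, and the converses assume $\lambda_1>M$. Finite-sample versions remain open. For boundary sampling we treated the cone measure, which is the law used by the spherical and ellipsoidal estimators. We do not know whether Theorem 3.3 extends to the surface-area measure of an arbitrary body.

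## References

A. Aggarwal, B. Schieber, and T. Tokuyama. Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. *Discrete & Computational Geometry*, 12:263–280, 1994.

A. Akhavan, E. Chzhen, M. Pontil, and A. B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. *Journal of Machine Learning Research*, 25(370):1–50, 2024.

F. Bach and V. Perchet. Highly-smooth zero-th order online optimization. In *COLT*, 2016.

P. Bizeul. The slicing conjecture via small ball estimates. arXiv:2501.06854, 2025.

B. Z. Bobrovsky, E. Mayer-Wolf, and M. Zakai. Some classes of global Cramér–Rao bounds. *Annals of Statistics*, 15:1421–1438, 1987.

S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. American Mathematical Society, 2014.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

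N. Dafnis and G. Paouris. Small ball probability estimates, $\psi_2$-behavior and the hyperplane conjecture. *Journal of Functional Analysis*, 258:1933–1964, 2010.

M. Fradelizi. Sections of convex bodies through their centroid. *Archiv der Mathematik*, 69:515–522, 1997.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

M. Hong, J. D. Lee, and Q. Yu. Hessian-dependent sample complexity in zeroth-order stochastic optimization: suboptimality of convex-support sampling and optimal sample complexity. In *NeurIPS*, 2026. arXiv:2612.07429.

B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, 2025. arXiv:2412.15044.

T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

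G. Paouris. Small ball probability estimates for log-concave measures. *Transactions of the American Mathematical Society*, 364:287–308, 2012.

B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 26:126–133, 1990.

Q. Yu, Y. Wang, B. Huang, Q. Lei, and J. D. Lee. Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms. In *NeurIPS*, 2023.

Q. Yu, Y. Wang, B. Huang, Q. Lei, and J. D. Lee. Stochastic zeroth-order optimization under strongly convexity and Lipschitz Hessian: minimax sample complexity. In *NeurIPS*, 2024.

H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.

## A Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Use central differences with spacing $T^{-1/7}$, averaging $\lceil T^{0.9}\rceil$ observations for each function value. We need only $O(\log^3T)$ averages. By sub-Gaussianity, all have error at most $T^{-0.44}$ with probability $1-O(1/T)$. On this event, Assumption 2.1 shows that first differences estimate the gradient to $O(T^{-2/7})$, and second differences estimate the Hessian to $O(T^{-1/7})$.

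Run $\lceil\log^3T\rceil$ steps of projected gradient descent on $\{|x|\le R\}$, with step size $1/\log T$. On this ball, $MI\preceq\nabla^2f\preceq(\lambda_d+2\rho R)I$. For large $T$, an exact step therefore contracts the distance to $x^\star$ by $1-M/\log T$. The last iterate satisfies
$$|\bar x-x^\star|\le2Re^{-M\log^2T}+O(T^{-2/7}).$$
Estimate the Hessian at $\bar x$ by second differences, and project in Frobenius norm onto $\{A:A\succeq MI\}$. ∎

*Proof of Proposition 4.2.* One term of $\hat g_i$ has second moment at most $3/(4\Sigma_{ii})$. This gives the variance term.

For the bias, mollification lets us assume that $f$ is smooth. Let $U'$ be uniform in the ball of radius $\sqrt k$ in the range of $\Sigma$, and let $Z'=\Sigma^{1/2}U'$. The divergence theorem gives $\mathbb E\hat g_i=\mathbb E\,\partial_if(\bar x+Z')$.

For a unit vector $e$, put $\varphi=\partial_ef$, so that $\|\nabla^2\varphi\|_{\rm F}\le\rho$. Integration by parts on the ball gives
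$$\mathbb E\varphi(\bar x+Z')-\varphi(\bar x)=\int_0^1\mathbb E\langle Z',\nabla\varphi(\bar x+tZ')\rangle\,dt=\int_0^1t\,\mathbb E\Big[\frac{k-|U'|^2}2\big\langle\Sigma,\nabla^2\varphi(\bar x+tZ')\big\rangle\Big]dt.$$
Since $\mathbb E(k-|U'|^2)/2=k/(k+2)$, the bias vector has norm at most $\rho\|\Sigma\|_{\rm F}/2$. ∎

## B Proofs of Lemma 4.3 and Proposition 4.4

### B.1 Lipschitz Hessian condition

Call a function $\varphi$ *tame* on a set if
$$|\varphi|,\qquad|\nabla\varphi|,\qquad\|\nabla^2\varphi\|_{\rm F},\qquad\sup_{|e|=1}\|\partial_e\nabla^2\varphi\|_{\rm F}$$
are bounded there by universal constants. By the product and chain rules, the product of two tame functions is tame, and so is the composition of a tame function with $\psi$.

The function $\|z\|_4^4$ is tame on the unit $\ell_4$ ball, where the four quantities are at most $1$, $4$, $12$ and $24$. The function $\chi(\langle\bar\theta,z\rangle)$ is tame everywhere if $|\bar\theta|\le1$. So
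$$\varphi(z)=\chi(\langle\bar\theta,z\rangle)\,\psi(\|z\|_4^4)$$
is tame on $\mathbb R^d$. The $\ell$-th term of (3) is $b_\ell^{3/2}\varphi(z/\sqrt{b_\ell})$, with $\bar\theta=\bar\theta_\ell:=P_\ell\theta/b_\ell$. This rescaling preserves the bound on third derivatives.

At a given $z$, at most one level has $\|z\|_4^4/b_\ell^2\in[3/4,9/10]$, because $6/5<\sqrt2$. For every other level, $\partial_e\nabla^2$ of its term is either zero or
$$\chi'''(\cdot)\,\langle\bar\theta_\ell,e\rangle\,\bar\theta_\ell\bar\theta_\ell^\top.$$
The vectors $\bar\theta_\ell$ are orthogonal and have norm at most one. So these matrices sum to one of Frobenius norm at most $\|\chi'''\|_\infty$. ∎

### B.2 Proof of the information bound

We follow the integration by parts behind the van Trees inequality [Gill and Levit, 1995]. Weighted versions go back to Bobrovsky et al. [1987]. The point here is to control a weight that depends on all bodies opened during the run.

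**The instances.** Put $\kappa=\sqrt{v/T}$ and $\eta=(\kappa L_0/\rho)^{1/3}$, and let
$$f_\theta(x)=\tfrac12x^\top Hx+\kappa F_\theta(x/\eta).$$
Lemma 4.3 gives Assumption 2.1. Also $\nabla^2f_\theta=H+O(\eta)$ uniformly in $x$ and $\theta$.

On a ball of radius proportional to $\eta$, the perturbation equals $(\kappa/\eta)\langle\theta,x\rangle$. For large $T$ this ball contains $-(\kappa/\eta)H^{-1}\theta$, whose norm is $O(\eta^2)$. That point is then the minimizer, and the Hessian there is exactly $H$. Since $\lambda_1>M$, we have $f_\theta\in\mathcal F_H$ and $\nabla^2f_\theta\succeq H/2$ for large $T$. With $\hat\theta=-(\eta/\kappa)H\hat x$,
$$f_\theta(\hat x)-f_\theta(x^\star)\ge\frac14\Big(\frac{\rho v}{L_0T}\Big)^{2/3}|\hat\theta-\theta|_{H^{-1}}^2.\tag{14}$$
From now on, parameter vectors are restricted to the coordinates in $\bigcup_\ell I_\ell$.

**The prior and the score.** Give $\theta$ the density proportional to
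$$\prod_i\exp\Big(-\frac{2|\theta_i|}{\sqrt{\pi_i\lambda_i}}\Big)\cdot\prod_\ell\Big(1-\frac{|P_\ell\theta|^2}{b_\ell^2}\Big)_+^2.$$
Include the algorithm's randomness in the transcript. The $\theta$-gradient of the joint log-density is $\Xi=\Xi^{(1)}+\Xi^{(2)}+\Xi^{(3)}$, where
$$\Xi^{(1)}_i=-\frac{2\operatorname{sgn}\theta_i}{\sqrt{\pi_i\lambda_i}},\qquad P_\ell\Xi^{(2)}=-\frac{4P_\ell\theta}{b_\ell^2-|P_\ell\theta|^2},\qquad\Xi^{(3)}=\kappa\sum_tw_t\nabla_\theta F_\theta(x_t/\eta).$$

Give each opened body the test assigned to its rescaling by $1/\eta$. Let $\tau_t$ be the meet of the tests of the bodies open at query $t$. Write $\tau=\tau_T=(p,L)$ and $\bar p=\mathbb E\sum_ip_i$. By (b), $\bar p\ge v$.

**Integration by parts.** Let $D=\operatorname{diag}(p_i\sqrt{\lambda_i})$, and let $\Pi$ be the orthogonal projection onto $(DL)^\perp$. Then $|z|_\tau=|\Pi Dz|$.

The posterior density is Lipschitz and compactly supported. Given the transcript, the conditional expectation of $(\hat\theta_i-\theta_i)\Xi_j$ is therefore $\delta_{ij}$. Since $\Pi$ and $D$ are functions of the transcript,
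$$\mathbb E\big[(\hat\theta-\theta)^\top H^{-1/2}\Pi D\,\Xi\big]=\mathbb E\sum_ip_i\Pi_{ii}\ge\bar p/2.$$
The inequality uses $\sum_{i\in I_\ell}(1-\Pi_{ii})\le\dim L_\ell$ and $\operatorname{val}(\tau)\ge0$. By Cauchy–Schwarz,
$$\bar p^2/4\le\mathbb E|\hat\theta-\theta|_{H^{-1}}^2\cdot\mathbb E|\Xi|_\tau^2.\tag{15}$$

**The prior terms.** Pointwise,
$$|\Xi^{(1)}|_\tau^2\le4\sum_ip_i^2/\pi_i\le4\sum_ip_i.$$
Under the Laplace factors alone, $\mathbb E|P_\ell\theta|^2\le b_\ell^2/2$. By Jensen's inequality, each cutoff factor has mean at least $1/4$ under that law. It follows that $\mathbb E|P_\ell\Xi^{(2)}|^2\le32/b_\ell^2$ under the prior. Since $p_i^2\lambda_i\le\pi_ib_\ell^2$ on $I_\ell$, condition (c) gives
$$\mathbb E|\Xi^{(2)}|_\tau^2\le32\sum_\ell\max_{i\in I_\ell}\pi_i\le32Kv.$$

**The observation term.** Let $X_t$ be the $t$-th partial sum of $\Xi^{(3)}$. The noise $w_t$ is independent of $\theta$, $X_{t-1}$, $x_t$ and $\tau_t$. Each $|\cdot|_{\tau_t}^2$ is a quadratic form, and these forms are nonincreasing in $t$. Hence
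$$\mathbb E|X_t|_{\tau_t}^2\le\mathbb E|X_{t-1}|_{\tau_{t-1}}^2+\kappa^2\,\mathbb E|\nabla_\theta F_\theta(x_t/\eta)|_{\tau_t}^2.$$
For any test $\tau'$, formula (3) gives
$$|\nabla_\theta F_\theta(z)|_{\tau'}^2\le\sum_\ell|P_\ell z|_{\tau'}^2\,\mathbf 1\{\|z\|_4^4\le0.9\,b_\ell^2\}.$$
This is bounded independently of $T$, so the free queries contribute $\kappa^2o(T)$.

For any other query, let $\tau'$ be the test of its body and $z$ its rescaled position before displacement. The rescaled displacement is $o(1)$, and $|\cdot|_{\tau_t}\le|\cdot|_{\tau'}$. For large $T$, the query therefore contributes at most $\kappa^2(2\mathcal E_{\tau'}(z)+o(1))$. There are at most $T$ fresh draws, each with at most two queries. Applying (a) conditionally before each draw gives $\mathbb E|\Xi^{(3)}|_\tau^2\le5Kv$ for large $T$.

Altogether $\mathbb E|\Xi|_\tau^2\lesssim K\bar p$. By (15), $\mathbb E|\hat\theta-\theta|_{H^{-1}}^2\gtrsim v/K$, and (14) finishes the proof. ∎

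## C Proof of Lemma 4.5

We use two published results.

- **Slicing theorem.** A log-concave density on $\mathbb R^r$ with covariance $\Sigma$ is bounded by $C^r(\det\Sigma)^{-1/2}$. Klartag and Lehec [2025, equations (5) and (6) of the arXiv version] give this at the barycenter. The supremum is at most $e^r$ times the value there [Fradelizi, 1997].
- **Borell's lemma.** For a log-concave vector $X$ and any seminorm, $\mathbb E\|X\|^4\lesssim(\mathbb E\|X\|^2)^2$ [Brazitikos et al., 2014, Theorem 2.4.6].

**Log-concave laws.** The vector $Y=D(\xi+Z)$ is log-concave. Work in an eigenbasis of its covariance, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, and put $\sigma=\sum_{i\ge r}\sigma_i$. The mean and the first $r-1$ eigenvectors span a subspace $L$ with
$$\dim L\le r,\qquad\mathbb E\operatorname{dist}(Y,L)^2\le\sigma.\tag{16}$$
In particular $\Delta\le\sigma$, and we may assume $\sigma>0$.

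We fold the coordinates into $r$ buckets with independent random signs, as in the sketch of Charikar et al. [2002]:
$$Y_j'=\sum_{i\equiv j\ (\mathrm{mod}\ r)}\varepsilon_iY_i,\qquad j=1,\dots,r.$$
For fixed signs, $Y'$ is log-concave with diagonal covariance. Each of its variances is at least $\sum_{k\ge1}\sigma_{kr}\ge\sigma/r$. By the slicing theorem, its density is at most $(Cr/\sigma)^{r/2}$. The ball of radius $\sqrt2$ in $\mathbb R^r$ has volume at most $(C/r)^{r/2}$.

Since $\mathbb E_\varepsilon|Y'|^2=|Y|^2$, Markov's inequality gives
$$\mathbb P(|Y|\le1)\le2\,\mathbb P(|Y'|^2\le2)\le(C/\sigma)^{r/2}.\tag{17}$$

**Cone measures.** Let the body have dimension $k\ge1$. Let $U$ be independent of $Z$, with density $ku^{k-1}$ on $[0,1]$. Then $UZ$ is uniform in the body, $\mathbb EU^2\ge1/3$, and $\mathbb EU^4\ge1/5$. The moment comparison follows from Borell's lemma for $UZ$.

Let $\Pi$ project orthogonally onto $(D\xi)^\perp$, and put $Y=U\,\Pi DZ$. This vector is log-concave, and $|Y|\le|D(\xi+Z)|$. With $L$ and $\sigma$ as in (16),
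$$\Delta\le\mathbb E\operatorname{dist}\big(D(\xi+Z),L+\operatorname{span}(D\xi)\big)^2\le\mathbb E\operatorname{dist}(\Pi DZ,L)^2\le3\sigma.$$
Now apply (17). ∎

## D Proof of Lemma 4.6

**Convexity in the number of blocks.** This is the Monge exchange argument of Aggarwal et al. [1994]. Let $\Gamma_n'$ be the least cost with exactly $n$ blocks. Take optimal endpoints $(e_j)$ for $n-1$ blocks and $(e_j')$ for $n+1$ blocks. Let $j\ge1$ be least with $e_{j+1}'\le e_j$. Such a $j$ exists because $e_{n-1}=d$. By minimality,
$$e_{j-1}<e_j'<e_{j+1}'\le e_j.$$
The endpoint sequences
$$(e_0,\dots,e_{j-1},e_{j+1}',\dots,e_{n+1}')\quad\text{and}\quad(e_0',\dots,e_j',e_j,\dots,e_{n-1})$$
each define $n$ blocks. Their total cost is smaller than that of the original pair by
$$(\gamma_{e_{j-1}+1}-\gamma_{e_j'+1})(u_{e_j}-u_{e_{j+1}'})\ge0.$$
So $\Gamma_n'$ is convex in $n$, and hence so is its running minimum $\Gamma_n$. With $\nu=\Gamma_m-\Gamma_{m+1}\in[0,\Gamma_m]$,
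$$\Gamma_n+n\nu\ge\Gamma_m+m\nu\qquad\text{for all }n\ge1.\tag{18}$$

**A concave potential.** Let $V_e$ be the least cost of partitioning $[e]$ into intervals when a block $[a,a']$ costs $\nu+\gamma_au_{a'}$, and put $V_0=0$. The sequence $V_e$ is nondecreasing, and (18) gives $V_d\ge\Gamma_m+m\nu$. Define
$$V(t)=\min_{a\in[d]}\{V_{a-1}+\nu+\gamma_at\},\qquad t\ge0.$$
This function is concave, $V(0)=\nu$, and its right derivative satisfies $0<V'\le1$. Also $V(u_e)=V_e$ for $e\ge1$. Indeed, the terms with $a\le e$ give the recursion for $V_e$, and the others are at least $V_e$.

Set $h(u)=\min(V'(u),2\nu/u)$. It is nonincreasing and satisfies (i). Property (ii) follows from $V(t)\le V_{a-1}+\nu+\gamma_at$.

For (iii), let $\gamma(u)=\gamma_a$ on $[u_{a-1},u_a)$. Concavity gives
$$\tfrac u2V'(u)\le V(u)-V(u/2)\le\nu+\gamma(u/2)\,u.$$
Thus $V'(u)-h(u)\le2\gamma(u/2)$, and
$$\nu+\int_0^{u_d}h\ge V_d-4\int_0^{u_d}\gamma.$$
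Across the group $G_k=[2^k,2^{k+1})\cap[d]$, the sequence $u_i$ increases by at most $(2^k\lambda_{2^k}^{-2/3})^{3/5}$, by subadditivity. On that range $\gamma\le\lambda_{2^k}^{-1/5}$. Hence $\int_0^{u_d}\gamma\le\sum_kc_k^{3/5}=\Gamma_*$, which proves (iii). ∎

## E Evaluation of the Rates

**Equivalence with the SGE rate.** Let $n(x)=\#\{i:\lambda_i<x\}$, and let $d_j$ count the eigenvalues in $[2^jM,2^{j+1}M)$. Then
$$\Gamma_*=\frac35\int_0^\infty\sum_{k:\,2^k\le n(x)}2^{3k/5}\,x^{-8/5}\,dx\asymp\int_0^\infty n(x)^{3/5}x^{-8/5}\,dx\asymp\sum_j\Big(\frac{d_j}{2^jM}\Big)^{3/5}.$$
The last step uses $d_j^{3/5}\le n(2^{j+1}M)^{3/5}\le\sum_{j'\le j}d_{j'}^{3/5}$. The final sum is the one in Hong et al. [2026].

**Proof of Corollary 3.4, part 1.** Hölder's inequality gives $W^2\le(1+\log_2d)^{1/3}\Phi_*$. For $\lambda_i=i$ all $c_k$ equal $1$, and the two sides are comparable.

**Part 2.** Form at most $m$ blocks, each a union of at most $1+(\log_2d)/m$ consecutive groups $G_k$. If $B$ starts with $G_j$, then
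$$E(B)\le\sum_{k:\,G_k\subseteq B}2^{(k-j)/3}c_j^{1/3}c_k^{2/3}\lesssim d^{1/(3m)}\max_{k:\,G_k\subseteq B}c_k.$$
This gives the upper bound.

For sharpness, we may assume $Q=d^{1/m}\ge4$. Take $\lambda_i=Q^{\lceil\log_Qi\rceil}$, so that $\Gamma_*\lesssim m$. In any partition into at most $m$ intervals, some block contains both $\lfloor Q^j\rfloor$ and $\lfloor Q^{j+1}\rfloor$ for some $0\le j<m$. That block has $E(B)\gtrsim Q^{1/3}$.

**Parts 3 and 4.** Constants may now depend on $\alpha$ and $A$. Section 4.5 proves the lower bound with $\Gamma_m^{5/3}\ge\Phi_m$. Together with Theorem 3.1, this shows $\Phi_m\asymp\Gamma_m^{5/3}$.

Since $c_k=2^{k(1-\alpha)}$, the rate $\Phi_*$ is as in Table 1. If $\alpha\ne1$, then $W^2\asymp\Phi_*$. If $\alpha=1$, then $W^2\asymp\log^2d$. This proves the claims about shapes.

For $0<\alpha<3/2$, put $\beta=1-2\alpha/3$ and $x_j=\log\max(e_j,1)$. The $j$-th block satisfies
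$$(\gamma_{e_{j-1}+1}u_{e_j})^{5/3}\asymp\exp\big(\beta(x_j-qx_{j-1})\big).$$
Any increasing real sequence $(x_j)$ from $0$ to $\log d$ can be rounded to a partition at a constant-factor cost. For $n$ blocks we have
$$\sum_{j=1}^nq^{n-j}(x_j-qx_{j-1})=\log d.$$
So some block has $x_j-qx_{j-1}\ge(\log d)/(1+q+\dots+q^{m-1})$. This gives the lower bound in part 3, with a constant independent of $m$. Making these differences equal gives the upper bound.

It remains to count bodies.

- **$0<\alpha<1$.** Here $q<1$, and the exponent in part 3 is $(1-\alpha)/(1-q^m)$. So $\Phi_m\le A\Phi_*$ forces $q^m\log d\lesssim1$. Conversely, fix $q'\in(q,1)$ and take $x_j=(1-q'^j)\log d$. Stop at the first $j$ with $q'^j\log d\le1$, and replace that last value by $\log d$. The $j$-th block costs at most a constant times $\Gamma_*\exp(-\frac35\beta(q'-q)q'^{j-1}\log d)$. These costs sum to $\lesssim\Gamma_*$. The count is of order $\log\log d$.

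- **$\alpha=1$.** The AM–GM inequality gives $\Gamma_m\gtrsim\min_{n\le m}nd^{1/(5n)}$. This is $\lesssim\log d$ only if $m\gtrsim\log d$. Part 2 shows that this many bodies suffice.

- **$1<\alpha<3/2$.** Here $q>1$, and bounded $\Phi_m$ forces $q^{-m}\log d\lesssim1$. Conversely, fix $q'\in(1,q)$ and take $x_j=\min(q'^j,\log d)$ for $j\ge1$. The block costs are summable. The count is of order $\log\log d$.

- **$\alpha=3/2$.** Now $(\gamma_{e_{j-1}+1}u_{e_j})^{5/3}\asymp(1+\log e_j)/\sqrt{e_{j-1}+1}$. Bounded cost forces $e_j\le\exp(C\sqrt{e_{j-1}+1})$, so $m\gtrsim\log^*d$. Conversely, start from a large constant $e_1$ and take $e_j=\min(d,\lceil\exp(e_{j-1}^{1/4})\rceil)$. This reaches $d$ in $\lesssim\log^*d$ steps, with summable costs.

- **$\alpha>3/2$.** Here $\Phi_1=\sum_ii^{-2\alpha/3}\lesssim1$, so one body suffices. ∎
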